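# Pursuer Speed Required for Exponential Shrinkage of an Evader's Voronoi Region

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Pursuit of one evader by a team is a basic model for interception and for protecting an area from intruders. A common measure of the team's progress is the area of the evader's Voronoi cell, also called its proximity region. A policy that controls this area certifies progress at every instant, whatever the evader does.

Area-minimization policies for pursuers as fast as the evader were introduced in [1] and extended in [2,3]. Ref. [4] treats faster pursuers by replacing half-planes with Apollonius discs. Kumar and Ratnoo [5] prescribe the motion of the region itself. They move its vertices toward its centroid and obtain the exact area law $A(t)=A(0)\exp(-2Kt)$, together with a bound on the capture time. Their policy does not limit the pursuers' speeds, although their simulations show that one pursuer can be slower than the evader.

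Capture under guaranteed encirclement is established in [6] for faster pursuers. Slower pursuers can capture from suitable formations [7,8], but an evader can keep a positive distance from any fixed finite team of them [9]. The works [7–9] do not control the Voronoi area. It appears to be unknown whether a team consisting entirely of slower pursuers can enforce the area law, and whether some speed is necessary regardless of team size.

The closest geometric results concern stationary points. Cheong et al. [10] show that, against sufficiently many points in a square, a second player can place equally many points and win a fraction of the area bounded away from one half. This fails on a line. The author also recalls from that literature the numerical observation that a point inserted into the triangular lattice takes barely more than half a cell. These facts motivate the two directions below. The planar calculation uses an area decomposition of the type in [11].

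This paper bounds from both sides the speed ratio needed for the area law and its $d$-dimensional version. Its contributions are the following.

1. In the plane, pursuers with any speed ratio above $11/24$ can enforce the exact law and the capture-time bound of [5], for every capture radius. Arbitrarily slow pursuers can enforce the law up to a factor $37/36$.
2. In every dimension $d\ge3$, the exact law can be enforced at a speed ratio that is below one and is $O(\sqrt{\log d/d})$.
3. There is an absolute $c_0>0$ such that, at speed ratio at most $c_0/\sqrt d$, the evader can increase the volume of its region by a factor $1+c_0$. This holds for every finite team, placement and strategy, provided the initial region is bounded and the capture radius is at most $c_0/d$ times the initial separation.

The first two results use a small gain $K$ and a team of size polynomial in the inverse capture radius. The team starts in a chosen lattice formation, and pursuers may share positions. The lower bound has none of these restrictions. Together, the results determine the critical speed ratio up to a factor $O(\sqrt{\log d})$.

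Section II states the problem. Section III constructs formations in which the evader's region has constant volume, and Section IV turns them into a motion policy. Section V proves the lower bound, and Section VI concludes.

## II. Problem Statement

An evader $e(t)$ and pursuers $p_1(t),\dots,p_N(t)$ move in $\mathbb R^d$, $d\ge2$, along Lipschitz paths with

$$|\dot e|\le1,\qquad |\dot p_i|\le\nu .$$

The evader's proximity region and its clearance are

$$S(t)=\{x:|x-e(t)|\le|x-p_i(t)|\ \text{for all } i\},\qquad R(t)=\min_i|e(t)-p_i(t)|.$$

The volume of $S(t)$ is $A(t)$. Capture occurs when $R(t)\le r_c$. The following assumptions are used.

- **(A1)** $S(0)$ is bounded.
- **(A2)** There are no obstacles, and pursuers may occupy the same point.
- **(A3)** The pursuers use a nonanticipative strategy: their paths on $[0,t]$ are determined by the evader's path on $[0,t]$.

The objective is to enforce, against every evader path and until capture,

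$$A(t)=A(0)\exp(-dKt).\tag{1}$$

**Definition 1.** A ratio $\nu$ is *feasible* if there is $K>0$ such that, for every $r_c\in(0,1)$, some finite team with $R(0)=1$ can enforce (1). The infimum of the feasible ratios is $\nu_d$.

Throughout, $\kappa_d$ is the volume of the unit ball, and $C$ denotes an absolute constant that may change between occurrences.

**Remark 1.** The policy of [5] produces nested regions, which requires $\nu\ge1$. Indeed, if the evader runs toward a boundary point of $S(t)$ and all pursuers are slower, that point immediately becomes interior. A slower team must therefore let the region gain in some directions and compensate in others.

## III. Evader Proximity Region

### A. Lattice Formations

Two published results are needed.

**Property 1** [12]. For every $d\ge3$ there is a lattice $\Lambda$ of covering radius $1$ whose covering density $\Theta=\kappa_d/\det\Lambda$ is at most $Cd^2$.

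**Property 2** [13]. A surface that splits a convex body into two parts has area at least the volume of the smaller part divided by the diameter of the body.

**Lemma 1.** *The region of a point $\xi\notin\Lambda$ among the points of a lattice $\Lambda$ has volume at least $\frac12\det\Lambda$.*

*Proof.* The set $\Lambda\cup(\xi+\Lambda)$ is invariant under lattice translations and under $x\mapsto\xi-x$. Its Voronoi cells are therefore congruent, with volume $\frac12\det\Lambda$. Removing generators only enlarges the cell of $\xi$. ∎

**Definition 2.** An *$L$-formation* consists of a lattice $\Lambda$ of covering radius $1$ and finitely many $L$-Lipschitz maps $\varphi_u:\mathbb R^d\to\mathbb R^d$ with $|\varphi_u|\le1$. Its *sites* for an evader at $\xi$ are the points $z+\varphi_u(\xi-z)$, $z\in\Lambda$. It is *equalizing* if the region of $\xi$ among these sites has the same volume for every $\xi$ that is not itself one of them.

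Every point is within distance $2$ of a site. Hence the region of $\xi$ lies within distance $2$ of $\xi$ and is determined by the sites within distance $4$.

### B. Equalizing Formation in the Plane

**Lemma 2.** *Let $\Lambda$ be the triangular lattice of unit spacing, and let $f(\xi)$ be the area of the region of $\xi\notin\Lambda$ divided by $\sqrt3/4$. Then $1\le f\le37/36$, and $f=1$ at the centers of the lattice triangles. Moreover, $f$ is Lipschitz with constant $4/(3\sqrt3)$.*

*Proof.* Lemma 1 gives $f\ge1$. Put $G=3(f-1)$. By continuity and symmetry, it suffices to prove $G\le1/12$ and $|\nabla G|^2\le16/3$ when $\xi$ has barycentric coordinates $a>b>c>0$ in a lattice triangle and $ac\ne b^2$.

The Voronoi neighbors of $\xi$ are the vertices of the lattice triangles whose open circumdiscs contain $\xi$. Only its own triangle and the three adjacent ones can qualify. Coordinates $(\lambda_1,\lambda_2,\lambda_3)$ lie in the circumdisc exactly when $\sum_{i<j}\lambda_i\lambda_j>0$. Across the side $c=0$, the coordinates of $\xi$ are $(1-b,1-a,-c)$, so the condition is $ab>c^2$. The other sides are analogous. The qualifying triangles thus form a polygon of $n=2$ triangles if $ac<b^2$, and of $n=3$ triangles if $ac>b^2$.

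Consider a side of this polygon that subtends the angle $\alpha$ at $\xi$, with its ends at distances $r,r'$. The point $\xi$, the midpoints toward the two ends, and the corresponding Voronoi vertex span a quadrilateral of signed area $\frac14rr'\sin\alpha-\frac18\cot\alpha$. In the polygon's triangle containing this side, let $\lambda$ be the coordinate of $\xi$ for the opposite vertex, and $\lambda',\lambda''$ those for the ends. Then $\sqrt3\cot\alpha=2\lambda-1-2\lambda'\lambda''/\lambda$. Summing over the $n+2$ sides gives

$$G=2n-2+\sum\left(\frac{\lambda'\lambda''}{\lambda}-\lambda\right).\tag{2}$$

*Case 1: $ac<b^2$.* Equation (2) becomes

$$G=\frac{c^2(a-b)^2}{ab(a+c)(b+c)},$$

which vanishes at the center. Put $x=b/a$ and $y=c/a\le x^2$. Using $1/a=1+x+y\le(1+x)(1+y)$ gives

$$G\le x^2(1-x)^2\le\tfrac1{16},\qquad \frac Gc\le(1-x)^2,\qquad \frac G{a-b}\le x^2(1-x).$$

With $a,b,c$ treated as independent variables,

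$$G_c=\frac Gc\Big(\frac a{a+c}+\frac b{b+c}\Big),\quad G_a=\frac G{a-b}\Big(\frac ba+\frac{b+c}{a+c}\Big),\quad G_b=-\frac G{a-b}\Big(\frac ab+\frac{a+c}{b+c}\Big).$$

Hence $0\le G_c\le2(1-x)^2$, $0\le G_a\le2x^2(1-x)$ and $0\le-G_b\le2x(1-x)$. The three derivatives lie in an interval of length $2$, so

$$|\nabla G|^2=\tfrac23\left[(G_a-G_b)^2+(G_b-G_c)^2+(G_c-G_a)^2\right]\le\tfrac{16}3 .$$

*Case 2: $ac>b^2$.* Put $\sigma=b+c\le2/3$, $\delta=b-c=k\sigma$ and $q=bc=(\sigma^2-\delta^2)/4$. The case condition reads $2(1-k)>\sigma(3+k^2)$, so $k\le1-3\sigma/2$. Equation (2) becomes

$$G=\frac qa+\frac{2q}\sigma-\sigma^2-\frac{(1-a^2)q}{a+q},\qquad a=1-\sigma .$$

Define

$$E=\frac1a-\frac{a(1-a^2)}{(a+q)^2},\qquad B=\frac1{a^2}-\frac{2a}{a+q}-\frac{1-a^2}{(a+q)^2}.$$

Since $1/3\le a\le a+q\le1$, these satisfy $0\le E\le3$ and $-1\le B\le a^{-2}+(1-a)^2-2<15/2$.

At fixed $\sigma$, $\partial G/\partial q=2/\sigma+E>0$. Thus $G$ is at most its value at $b=c=t=\sigma/2$, which is

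$$\frac{t(1-3t)^2}{(1-t)(1-2t)}\le t(1-3t)\le\frac1{12}.$$

In the orthogonal coordinates $(\sigma,\delta)$, $|\nabla G|^2=\frac43G_\sigma^2+4G_\delta^2$. Here

$$2|G_\delta|=k(2+\sigma E)\le(1-\tfrac32\sigma)(2+3\sigma)\le2,\qquad G_\sigma=\frac{1+k^2}2+\frac{\sigma E}2-2\sigma+qB .$$

Using $q\le\sigma/6\le1/9$,

$$-1<\tfrac12-\tfrac43-\tfrac19\le G_\sigma\le\left(1-\tfrac34\sigma\right)+\tfrac32\sigma-2\sigma+\tfrac54\sigma=1 .$$

Therefore $|\nabla G|^2\le16/3$. ∎

**Proposition 1.** *The plane has an equalizing $\frac{11}{24}$-formation.*

*Proof.* Work at unit spacing and rescale at the end. Extend $f$ continuously to $\Lambda$ and put $h=f^{-1/2}$. Let $\Pi$ be the nearest-point projection onto the disc of radius $2/\sqrt3$ about the origin, and set $\varphi(y)=(1-h(y))\Pi(y)$.

The region of $\xi$ among $\Lambda$ lies within $1/\sqrt3$ of $\xi$, so its neighbors lie within $2/\sqrt3$. These are moved to $\xi+h(\xi)(z-\xi)$. All other sites remain at least $2h(\xi)/\sqrt3$ from $\xi$. The region is therefore scaled by exactly $h(\xi)$, and its area becomes $\sqrt3/4$. By Lemma 2, the Lipschitz constant of $\varphi$ is at most

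$$\frac12\cdot\frac4{3\sqrt3}\cdot\frac2{\sqrt3}+\frac1{72}=\frac{11}{24}.\qquad∎$$

### C. Equalizing Formations in Higher Dimensions

In higher dimensions, each lattice point is replaced by a small spherical cluster. All clusters have a common radius, chosen to give the required volume.

**Proposition 2.** *For every $d\ge3$ there is an equalizing $L$-formation with $L<1$ and $L\le C\sqrt{\log d/d}$.*

*Proof.* Take $\Lambda$ from Property 1. Put $A_*=\frac12\det\Lambda=\kappa_d/(2\Theta)$ and $\gamma=(8d\Theta)^{-2}$. Let $U$ be a finite $\eta$-net of the unit sphere, with $\eta<\gamma/12$ to be chosen. For $s=\operatorname{dist}(\xi,\Lambda)>0$ and $0\le w\le(1-\gamma)s$, let $S$ be the region of $\xi$ among $\Lambda+wU$, and let $F(\xi,w)$ be its volume. The inequality $\kappa_{d-1}\le d\kappa_d/2$ is used repeatedly.

*Step 1: Choice of the radius.* For $x\in S$ and $z\in\Lambda$, the net property gives $|x-\xi|\le\big||x-z|-w\big|+\eta w$. If $|x-z|\le w$, this yields $s\le(1+\eta)w$, which is false. Hence

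$$|x-z|>w,\qquad |x-\xi|\le|x-z|-(1-\eta)w.\tag{3}$$

In particular, $S$ lies in the unit ball about $\xi$.

Take $w=(1-\gamma)s$, let $z$ be nearest to $\xi$, and put $n=(\xi-z)/s$. For $x=\xi+r\omega\in S$ with $|\omega|=1$, squaring (3) gives $r(1-\omega\cdot n)\le4\gamma$. Thus $S$ lies within $\sqrt{8\gamma}$ of a line, and $F\le6\sqrt\gamma\,\kappa_{d-1}<A_*$. On the other hand, $F(\xi,0)\ge A_*$ by Lemma 1.

For all but finitely many $w$, the sites are distinct and $F$ is continuously differentiable. Let $p=z+wu$ be the site generating the facet through $x\in\partial S$. Integrating the normal velocities of the facets gives

$$\nabla_\xi F=\int_{\partial S}\frac{x-\xi}{|p-\xi|}\,dS,\qquad \partial_wF=-\int_{\partial S}\frac{u\cdot(x-p)}{|p-\xi|}\,dS.$$

Since $p$ is a nearest site to $x$, the vector $u$ is within $\eta$ of the direction of $x-z$. With (3), this gives $u\cdot(x-p)\ge|x-p|-2\eta|x-z|$. Also $|x-p|=|x-\xi|\ge\gamma s/2$, so $|x-z|\le3|x-p|/\gamma$. In terms of the measure $d\mu=|x-\xi|\,|p-\xi|^{-1}dS$,

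$$\nabla_\xi F=\int\omega\,d\mu,\qquad -\partial_wF\ge(1-6\eta/\gamma)\,\mu(\partial S).\tag{4}$$

Consequently there is a unique $w(\xi)\in[0,(1-\gamma)s)$ with $F=A_*$. It is continuous and $\Lambda$-periodic, and it extends continuously by zero to $\Lambda$.

*Step 2: Total mass.* Suppose $|F-A_*|\le A_*/10$. It is shown next that

$$\mu(\partial S)\ge\frac{\kappa_d}{d^Cs}.\tag{5}$$

The part of $\partial S$ within $r_0=1/(16d\Theta)$ of $\xi$ has area at most $d\kappa_dr_0^{d-1}\le A_*/8$, by monotonicity of the surface area of convex bodies. It therefore suffices to find a part of area at least $A_*/4$ on which $|p-\xi|\le d^Cs$.

Let $V$ be the Voronoi cell of $0$ in $\Lambda$, and let $2\varrho$ be the minimum distance of $\Lambda$. Since $2A_*=\operatorname{vol}V\le2\varrho\kappa_{d-1}$, one has $\varrho\ge1/(d\Theta)$. If $s\ge\varrho^2/(90d)$, all of $\partial S$ serves, because its area is at least $dF$ and $|p-\xi|\le2$.

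Otherwise, take the nearest lattice point to be $0$. For $x\in S$ and $z\ne0$, (3) gives $2x\cdot z\le|z|^2+4s$. Hence $S\subset(1+\frac1{90d})V$. For $x\in V'=(1-\frac1{30d})V$ and $z\neq0$,

$$|x-z|^2-|x|^2\ge\frac{4\varrho^2}{30d}>8s,$$

so $|x-z|>|x|+2s$. Only the cluster at $0$ can therefore generate the part of $\partial S$ in $V'$, and there $|p-\xi|\le2s$. The two homothety ratios show that $V'\cap S$ and $V'\setminus S$ each have volume at least $0.8A_*$. By Property 2, $\partial S\cap V'$ has area at least $0.4A_*$. This proves (5).

*Step 3: Lipschitz constant.* Fix a unit vector $v$ and $t\in(0,1)$. The convex sector $\{\omega\cdot v\ge t,\ r\le1\}$ lies in a cylinder of height $1$ and radius $\sqrt{1-t^2}$. The part of $\partial S$ in this sector therefore has area at most $d^2\kappa_d(1-t^2)^{(d-2)/2}$. The density of $\mu$ is at most $1/(\gamma s)$, so (5) gives

$$\mu\{\omega\cdot v\ge t\}\le d^C(1-t^2)^{(d-2)/2}\,\mu(\partial S).$$

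For every $d\ge3$, some $t<1$ makes this factor at most $1/2$. For large $d$, some $t\le C\sqrt{\log d/d}$ makes it at most $1/d$. Hence $|\nabla_\xi F|\le L_0\,\mu(\partial S)$, where $L_0<1$ and $L_0\le C\sqrt{\log d/d}$, independently of $\eta$.

Choose $\eta$ so that $L=L_0/(1-6\eta/\gamma)<1$. By (4), $F(\xi+\tau v,w(\xi)+L\tau)\le A_*$ for small $\tau>0$. Thus $w(\xi+\tau v)\le w(\xi)+L\tau$, and the continuous function $w$ is $L$-Lipschitz. The maps $\varphi_u(y)=w(y)u$, $u\in U$, define the formation. ∎

## IV. Proposed Motion Policy

The policy contracts a formation about the evader. Distant sites move too fast to be followed, so distant pursuers are periodically reassigned to other sites.

Put $\ell(t)=\exp(-Kt)$ and $\xi(t)=\xi_0+\int_0^t\dot e/\ell\,dt'$. For each label $j=(z,u)$, define

$$y_j=z+\varphi_u(\xi-z)-\xi,\qquad X_j=e+\ell y_j .$$

**Proposition 3.** *Fix an $L$-formation, a ratio $\nu\in(L,1]$, and a gain $0<K\le(\nu-L)^2/100$. For each $r_c\in(0,2)$, a team of size polynomial in $1/r_c$ can ensure that, until capture, the evader's region and clearance are those determined by the points $X_j(t)$.*

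*Proof.* Put $\varepsilon=(\nu-L)/10$, $\tau=\varepsilon/K\ge1/\varepsilon\ge10$, and $t_k=k\tau$. Almost everywhere, $\ell\dot y_j=v_j-\dot e$ with $|v_j|\le L$. Therefore

$$\dot X_j=v_j-K(X_j-e).\tag{6}$$

On $[t_k,t_{k+1}]$ define $\hat X_j(t)=e(t)+\ell(t_{k+1})y_j(t)$. This point has speed at most $L+\varepsilon$ and coincides with $X_j$ at $t_{k+1}$. A pursuer at $X_i(t_k)$ has the following options.

- **Follow.** If $|X_i(t_k)-e(t_k)|\le8\tau$, it may follow $X_i$. Its distance to the evader stays below $10\tau$, so by (6) its speed is at most $L+10\varepsilon=\nu$.
- **Transfer.** If $|X_i(t_k)-e(t_k)|\ge4\tau$, it may select any $j$ with $|\hat X_j(t_k)-X_i(t_k)|\le2\ell(t_k)$ and move along
$$\hat X_j(t)+\frac{t_{k+1}-t}{\tau}\big(X_i(t_k)-\hat X_j(t_k)\big).$$
Its speed is at most $L+\varepsilon+2/\tau\le\nu$, and it stays at least $2\tau$ from the evader.

Each label has at least one option and at most $N_0$ options, where $N_0$ depends only on the formation.

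Every label $j$ is the destination of some option. If $X_j(t_k)$ is within $8\tau$ of the evader, following reaches it. Otherwise $\hat X_j(t_k)$ is at least $7\tau$ from the evader, and some $X_i(t_k)$ within $2\ell(t_k)$ of it can transfer to $j$. Along any option, the distance to the evader changes by at most $2\tau$.

Let $n=\lceil\varepsilon^{-1}\log(2/r_c)\rceil$. Initially, place $N_0^n$ pursuers on each site within $(2n+4)\tau$ of the evader. At each $t_k$, divide the pursuers on each label as evenly as possible among its options. By induction, all pursuers are on sites at $t_k$, and each site within $(2(n-k)+4)\tau$ of the evader holds at least $N_0^{n-k}$ of them.

A site within $4\ell(t)$ of the evader at a time $t\in[t_k,t_{k+1}]$ was within $\exp(\varepsilon)(4+2\tau)<4\tau$ of it at $t_k$. For $k<n$, it is therefore occupied by a follower. Transferring pursuers are too distant to affect the region or the clearance.

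The clearance is at most $2\ell(t)$, so capture occurs by $t_n$. The team size is $N_0^n\,O((n\tau)^d)$, which is polynomial in $1/r_c$. ∎

**Theorem 1.** *Let $d=2$ and $r_c\in(0,1)$. In each case below, a suitably placed team with $R(0)=1$ and size polynomial in $1/r_c$ achieves the stated guarantee until capture.*

*(a) If $11/24<\nu\le1$ and $0<K\le(\nu-11/24)^2/100$, then $A(t)=A(0)\exp(-2Kt)$.*

*(b) If $0<\nu\le1$ and $0<K\le\nu^2/100$, then $1\le A(t)\exp(2Kt)/A(0)\le37/36$.*

*In both cases the capture time is at most*

$$\frac1K\log\frac1{r_c}=\frac1{2K}\log\frac{4A(0)}{3\sqrt3\,r_c^2}.$$

*Proof.* Take $\xi_0$ at the center of a lattice triangle. For (a), apply Proposition 3 to the formation of Proposition 1. For (b), use the triangular lattice with $\varphi=0$ and apply Lemma 2. In both cases $S(0)$ is an equilateral triangle of inradius $1/2$, and $R(t)\le\ell(t)$. ∎

This capture-time bound is that of [5] for three active pursuers.

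**Theorem 2.** *For every $d\ge3$, $\nu_d<1$ and $\nu_d\le C\sqrt{\log d/d}$. Teams of size polynomial in $1/r_c$ suffice.*

*Proof.* Combine Propositions 2 and 3 with any $\xi_0\notin\Lambda$. Rescale space and time together to make $R(0)=1$. ∎

## V. Lower Bound on Pursuer Speed

The evader will approach a pursuer closely and then make a short straight run. On average over directions, this run increases the volume unless the nearby empty balls end against a dense wall of pursuers. The next lemma excludes such walls when the evader's region is large everywhere it can go. Its proof uses the gradient of a logarithmic Laplace transform, a device taken from Klartag [14].

**Lemma 3.** *Let $D$ be the distance function of a nonempty finite set, and let $\mathcal B$ be the ball of radius $8$ about the origin. For $0<\delta\le1$, let $Q_\delta$ consist of the points $q\in\mathcal B$ satisfying*

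$$D(q)\le\delta,\qquad \operatorname{vol}\{x\in\mathcal B:|x-q|\le D(x)+\delta\}\ge\kappa_d75^{-d}.$$

*Then $\operatorname{vol}Q_\delta\le\kappa_d(C\delta)^d$.*

*Proof.* Put $g_q(x)=D(x)^2-|x-q|^2$. Consider the probability measure on $\mathcal B$ with density proportional to $\exp(d\,g_q/\delta)$, and let $\Sigma_q$ be its covariance.

For $q\in Q_\delta$, $g_q\le33\delta$ throughout $\mathcal B$, and $g_q\ge-32\delta$ on the displayed set. The density is therefore at most $C^d/\kappa_d$. Since a Gaussian maximizes entropy for a given covariance,

$$(2\pi \exp(1))^d\det\Sigma_q\ge\kappa_d^2\,C^{-2d}.$$

With $\kappa_d\ge(2/\sqrt d)^d$, this gives $\det\Sigma_q\ge(Cd)^{-d}$.

The map from $q\in\mathbb R^d$ to the mean of this measure takes values in $\mathcal B$. Its derivative $(2d/\delta)\Sigma_q$ is positive definite, so the map is injective. Its Jacobian on $Q_\delta$ is at least $(C\delta)^{-d}$, which proves the bound. ∎

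**Theorem 3.** *There is an absolute $c_0>0$ with the following property. Let $d\ge2$, and consider any finite team satisfying (A1)–(A3), with speed ratio at most $c_0/\sqrt d$ and $r_c\le c_0R(0)/d$. Against every strategy of this team, there are an evader path and times $t_1<t_2$ before capture such that*

$$A(t_2)>(1+c_0)A(t_1).$$

*Proof.* A small absolute constant $\theta\le1/40$ is chosen first, and then an absolute $\varepsilon>0$ that is small in terms of $\theta$. Constants $C$ depend on neither. Put

$$c_0=\frac{\varepsilon^5}2,\quad \nu=\frac{\varepsilon^4}{\sqrt d},\quad \sigma=\frac\varepsilon{\sqrt d},\quad s=\frac{\varepsilon^3}d,\quad \delta=10\nu\sigma,\quad a_0=\kappa_d6^{-d}.$$

All pursuer speeds are at most $\nu$. Suppose that some strategy ensures $A(t_2)\le(1+c_0)A(t_1)$ for all $t_1<t_2$ on every uncaptured play.

*Step 1: Normalization.* The region contains the ball of radius $R/2$ about the evader. Hence the supremum of $R$ over all uncaptured plays is finite. Choose a play and a time at which $R$ exceeds half this supremum, and call the evader's position $e_0$. Rescale space and time so that this clearance is $1$. Every uncaptured continuation now has clearance below $2$, and $r_c\le\delta/10$. Two facts follow.

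**(F1)** If a play can be continued without capture to clearance $\rho$, its current volume is at least $\frac12\kappa_d(\rho/2)^d\ge\kappa_d(\rho/3)^d$.

**(F2)** If $R>3r_c$, the evader can run to any point $x$ of its region without capture, and the region lies within distance $3$ of the evader.

To see (F2), note that the open ball about $x$ through the evader contains no pursuer. After running for time $t$, the clearance is at least $\max(R-t,t)-\nu t\ge R/3$. On arrival it is at least $(1-\nu)|x-e|$, which must be below $2$.

*Step 2: A reversible approach.* Starting at $e_0$, the evader proceeds in stages. From clearance $R_k$, it runs for time $R_k/2$ toward the position then held by its nearest pursuer. The clearance stays at least $R_k/3$ during the stage and ends at most $2R_k/3$. The evader stops when the clearance first equals $s$.

At each time $t$ of this approach, the remaining duration is at most $5R(t)$. Suppose the evader then makes a closed excursion of duration at most $4\sigma$ and retraces the approach. When it revisits $e(t)$, the pursuers have moved by at most $10\nu R(t)+4\nu\sigma\le R(t)/2$. It therefore returns to $e_0$ uncaptured, with clearance at least $1/2$. By (F1), the volume is at least $a_0$ throughout any such uncaptured excursion.

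Take the end of the approach as the origin of space and time. Let $D$ be the distance to the pursuers' positions at this instant. A ball is called *empty* if it contains none of these positions.

*Step 3: Most directions are safe.* Call a unit vector $u$ *safe* if $D(tu)\ge\delta$ for $0\le t\le2\sigma$. In any direction, the evader can run for time at most $2\sigma$ through points with $D\ge\delta$ and return, keeping clearance at least $\delta/2$. At each point visited, its region has volume at least $a_0$ and lies within distance $3$.

If $u$ is unsafe, let $t_0\ge s-\delta$ be the first time with $D(t_0u)=\delta$. The preceding observation shows that $tu\in Q_{2\delta}$ for $t_0-\delta\le t\le t_0$. For uniformly distributed $u$, Lemma 3 and polar integration give

$$\Pr(u\text{ unsafe})\le\frac{(C\delta)^d}{\delta(s/2)^{d-1}}\le C(C\varepsilon^2)^{d-1}.\tag{7}$$

*Step 4: Accessible empty balls.* Consider the points $x$ with $|x|\ge1/25$ that belong to the region at time $\sigma$ of some safe run. Let $\Omega$ be the closure of the set of their directions.

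For $\omega\in\Omega$, the evader can reach $\omega/25$ without capture by time $8$. It runs to such a point $x$ by (F2), and then moves inward along its ray, inside the ball about $x$ that was free of pursuers at time $\sigma$. Directions in the closure require only an arbitrarily small additional move.

Let $B(\omega;w,m)$ be the open ball with diameter $[w\omega,m\omega]$, taken to be the empty set if $m\le w$. For $|w|\le3\sigma$, let $M(\omega,w)$ be the supremum of the $m\ge0$ for which this ball is empty, with $\sup\emptyset=0$. For $\omega\notin\Omega$, truncate $M$ at $1/10$.

Suppose $\omega\in\Omega$, $1/10\le m\le5$, and $B(\omega;w,m)$ is empty. From $\omega/25$, the evader can reach any point of its diameter at depth at least $\theta$, and then its center. This takes until time $20$ at most, during which the pursuers move by at most $20\nu\ll\theta$. In particular $M<5$, since otherwise the evader would attain clearance above $2$.

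Define, with $d\omega$ denoting surface measure,

$$\Phi(w)=\frac1d\int\left(\frac{M(\omega,w)}2\right)^dd\omega .$$

This function is nondecreasing. Since $D(0)=s$, one has $M\le s$ when $w<-s$. Hence $\Phi(w)\le\varepsilon^2a_0$ for such $w$.

*Step 5: Growth of $\Phi$.* For $0\le w\le w'\le2\sigma$, it is claimed that

$$\Phi(w')\ge\Phi(w)+\frac{\theta^2d\,(w'-w)}{125}\left(\Phi(w)-\frac{a_0}5\right).\tag{8}$$

Write $M=M(\omega,w)$. Directions with $M\le1/10$ contribute at most $\kappa_d20^{-d}\le a_0/10$ to $\Phi(w)$. All other directions lie in $\Omega$.

Consider those with $M>1/10$ and $D(M\omega)<\theta$. For $m\in[M-2\theta,M-\theta]$, the evader can reach $m\omega$ and continue to the center of the ball, where its clearance is at least $1/25$. By (F1) and (F2), $m\omega\in Q_{3\theta}$. These segments give

$$\operatorname{vol}Q_{3\theta}\ge\theta\int(M/2)^{d-1}d\omega,$$

where the integral is over the directions under consideration. As $M<5$, their contribution to $\Phi(w)$ is at most $2\operatorname{vol}(Q_{3\theta})/\theta\le\kappa_dC^d\theta^{d-1}$. Fix $\theta$ so that this is at most $a_0/10$ for all $d\ge2$.

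In every remaining direction, $D(M\omega)\ge\theta$. For a pursuer position $p$, put $v=M\omega-p$. Emptiness of $B(\omega;w,M)$ means $v\cdot\omega\le|v|^2/(M-w)$. With $\gamma=\theta^2(w'-w)/25$,

$$
\begin{aligned}
(p-w'\omega)\cdot(p-(M+\gamma)\omega)&=|v|^2-(M-w'-\gamma)\,v\cdot\omega-\gamma(M-w')\\
&\ge\frac{\theta^2(w'-w)}5-5\gamma=0 .
\end{aligned}
$$

Thus $M(\omega,w')\ge M+\gamma$, and $M^d$ grows by a factor at least $1+d\gamma/5$. This proves (8).

*Step 6: Averaging over runs.* For an evader at $tu$ and a point $x=r\omega$, introduce

$$m=r+|x-tu|,\qquad \zeta=\frac{r-|x-tu|}{t}.$$

The point $x$ belongs to the region exactly when $B(\omega;t\zeta,m)$ contains no pursuer at time $t$. Define the volumes

$$
\begin{aligned}
A^+(u)&=\operatorname{vol}\{x:m\le M(\omega,\sigma\zeta+\nu\sigma)+\nu\sigma\} &&(t=\sigma),\\
A^-(u)&=\operatorname{vol}\{x:m\le M(\omega,2\sigma\zeta-2\nu\sigma)-2\nu\sigma\} &&(t=2\sigma).
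\end{aligned}
$$

The pursuers move by at most $\nu t$. Also, the truncation of $M$ removes no point of the region at time $\sigma$ of a safe run, by the definition of $\Omega$. Hence, for safe $u$,

$$a_0\le A(\sigma)\le A^+(u),\qquad A^-(u)\le A(2\sigma)\le(1+c_0)A^+(u).\tag{9}$$

For every $u$, $A^-(u)\le\kappa_d5^d$. By (7), unsafe directions contribute at most $C\varepsilon^2a_0$ to $\mathbb EA^-$.

Let $\pi$ be the law of one coordinate of a uniform unit vector. Its density is proportional to $(1-\zeta^2)^{(d-3)/2}$. The identity $1-(\omega\cdot u)^2=(m^2-t^2)(1-\zeta^2)/(4r^2)$ and a change of variables show that volume in $x$, averaged over $u$, becomes

$$2^{-d}J\,m^{d-1}\,dm\,d\omega\,d\pi(\zeta),\qquad J=\Big(1-\frac{t^2\zeta^2}{m^2}\Big)\Big(1-\frac{t^2}{m^2}\Big)^{(d-3)/2}\mathbf 1_{m>t}.$$

For $t\le2\sigma$ and $m\ge4\varepsilon$, $|J-1|\le C\varepsilon^2/m^2\le C(\varepsilon/m)^{3/2}$. The range $m<4\varepsilon$ contributes at most $2(4\varepsilon)^d$ to $d\int Jm^{d-1}dm$. Since $d\nu\sigma=\varepsilon^5$, it follows for $0\le M\le5$ and $|h|\le2\nu\sigma$ that

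$$\left|d\int_0^{M+h}Jm^{d-1}dm-M^d\right|\le C\varepsilon^{3/2}\left(M^d+3^{-d}\right).$$

Now let $\zeta$ have law $\pi$, and put

$$H(\zeta)=\Phi(\sigma\zeta+\nu\sigma),\qquad I_1=\mathbb EH,\qquad I_2=\mathbb E\,\Phi(2\sigma\zeta-2\nu\sigma).$$

The last estimate gives $|\mathbb EA^+-I_1|\le C\varepsilon^{3/2}(I_1+a_0)$, and likewise for $\mathbb EA^-$ and $I_2$. Combining this with (7) and (9),

$$I_1\ge0.9a_0,\qquad I_2\le(1+C\varepsilon^{3/2})I_1.\tag{10}$$

*Step 7: Contradiction.* Put $\zeta_1=2\varepsilon^2/\sqrt d$ and $\mathcal E=\{\zeta\ge\zeta_1\}$. For $\zeta<-\zeta_1$, Step 4 gives $H\le\varepsilon^2a_0$. The interval $|\zeta|\le\zeta_1$ has probability at most $C\varepsilon^2$, and on it $H\le H(\zeta_1)\le3I_1$ by monotonicity. Therefore

$$\mathbb E[H;\mathcal E]\ge(1-C\varepsilon^2)I_1 .$$

On $\mathcal E$, apply (8) with $w=\sigma\zeta+\nu\sigma$ and $w'=2\sigma\zeta-2\nu\sigma$. Here $w'-w\ge\sigma\zeta/2$. Both $\zeta$ and $H$ are nondecreasing, so Chebyshev's association inequality yields

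$$
\begin{aligned}
I_2&\ge\mathbb E[H;\mathcal E]+\frac{\theta^2d\sigma}{250}\,\mathbb E[\zeta\mid\mathcal E]\;\mathbb E\!\left[H-\frac{a_0}5;\mathcal E\right]\\
&\ge\left(1-C\varepsilon^2+\frac{\theta^2\varepsilon}{1000}\right)I_1 .
\end{aligned}
$$

The second line uses $\mathbb E[\zeta\mid\mathcal E]\ge\mathbb E|\zeta|\ge1/(2\sqrt d)$ and $\mathbb E[H-a_0/5;\mathcal E]\ge I_1/2$. For sufficiently small $\varepsilon$, this contradicts (10). ∎

**Corollary 1.** *For every $d\ge2$,*

$$\frac{c_0}{\sqrt d}\le\nu_d\le C\sqrt{\frac{\log d}{d}}\qquad\text{and}\qquad\nu_d<1 .$$

*Moreover, $\nu_2\le11/24$.*

*Proof.* Law (1) makes $A$ decreasing, so Theorem 3 gives the lower bound. Theorems 1 and 2 give the upper bounds. ∎

**Remark 2.** Theorem 3 excludes every monotone volume law, and even laws that tolerate a relative increase of $c_0$. By Theorem 1(b), this tolerance cannot be raised to $1/36$ in the plane.

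## VI. Conclusion

The exponential area law of Voronoi region shaping does not require any pursuer to match the evader's speed. In the plane, a large lattice team with a small gain enforces it exactly at less than half that speed. At any positive speed, such a team enforces it to within $3\%$. Exact enforcement for arbitrarily small capture radii nevertheless requires a positive speed ratio that no increase in team size can remove. In dimension $d$, the critical ratio is $d^{-1/2}$ up to constants and a factor $\sqrt{\log d}$.

The constant $c_0$ has not been evaluated, and $11/24$ is not claimed to be optimal. The exact planar threshold, the logarithmic factor, and the smallest sufficient team remain open.

## References

[1] Huang, H., Zhang, W., Ding, J., Stipanović, D. M., and Tomlin, C. J., "Guaranteed Decentralized Pursuit-Evasion in the Plane with Multiple Pursuers," *IEEE Conference on Decision and Control*, 2011.

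[2] Zhou, Z., Zhang, W., Ding, J., Huang, H., Stipanović, D. M., and Tomlin, C. J., "Cooperative Pursuit with Voronoi Partitions," *Automatica*, Vol. 72, 2016.

[3] Pierson, A., Wang, Z., and Schwager, M., "Intercepting Rogue Robots: An Algorithm for Capturing Multiple Evaders with Multiple Pursuers," *IEEE Robotics and Automation Letters*, Vol. 2, 2017.

[4] Mammadov, K., and Ranasinghe, D. C., "Area-Optimal Control Strategies for Heterogeneous Multi-Agent Pursuit," arXiv:2511.15036, 2025.

[5] Kumar, G., and Ratnoo, A., "Cooperative Target Capture using Voronoi Region Shaping," arXiv:2406.19181, 2024.

[6] Patra, D., Surve, P., Hota, A. R., and Bopardikar, S. D., "Encirclement Guaranteed Finite-Time Capture against Unknown Evader Strategies," arXiv:2603.15278, 2026.

[7] Chen, J., Zha, W., Peng, Z., and Gu, D., "Multi-Player Pursuit–Evasion Games with One Superior Evader," *Automatica*, Vol. 71, 2016.

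[8] Fang, X., Wang, C., Xie, L., and Chen, J., "Cooperative Pursuit with Multi-Pursuer and One Faster Free-Moving Evader," arXiv:2001.04731, 2020.

[9] Chernous'ko, F. L., "A Problem of Evasion from Many Pursuers," *Journal of Applied Mathematics and Mechanics*, Vol. 40, 1976.

[10] Cheong, O., Har-Peled, S., Linial, N., and Matoušek, J., "The One-Round Voronoi Game," *Discrete and Computational Geometry*, Vol. 31, 2004, pp. 125–138.

[11] Dehne, F., Klein, R., and Seidel, R., "Maximizing a Voronoi Region: The Convex Case," *International Symposium on Algorithms and Computation*, 2002.

[12] Rogers, C. A., "Lattice Coverings of Space," *Mathematika*, Vol. 6, 1959, pp. 33–39.

[13] Lovász, L., and Simonovits, M., "The Mixing Rate of Markov Chains, an Isoperimetric Inequality, and Computing the Volume," *IEEE Symposium on Foundations of Computer Science*, 1990.

[14] Klartag, B., "On Convex Perturbations with a Bounded Isotropic Constant," *Geometric and Functional Analysis*, Vol. 16, 2006.
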